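# The Optimal Hitting Time of Value Iteration When Every State Can Be Attacked

Claude

*Autonomous unpublished manuscript*

**Abstract.** When value iteration is distributed over many unreliable servers, almost every sweep contains corrupted entries. We study a model in which, in every round, the Bellman backup of each state is correct with probability $p>1/2$ and is otherwise chosen by an adversary, with no limit on its size. We show that the resulting slowdown is governed by a branching number $b$, which is at most the number of actions. An algorithm with a local trust radius at each state is slower than attack-free value iteration by a factor $O(1+\ln(4b)/D)$, where $D$ is the Chernoff exponent of the attack. The number of states enters only through an additive logarithm, and the guarantee for individual states holds on infinite state spaces. We prove a matching lower bound for all randomized algorithms. It holds for robust Markov decision processes whenever $b\ge 30$, and for ordinary ones when $b$ exceeds a fixed polynomial in the other parameters. For long horizons and large $b$, the optimal slowdown is $(1+o(1))\ln b/D$. We also determine, up to a constant factor, how fast a fixed point can drift and still be tracked under attack.

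**Keywords:** hitting time, adversarial Markov decision process, fault-tolerant value iteration, time-varying fixed points, oracle complexity

## 1 Introduction and Related Work

Many problems in planning and control reduce to finding the fixed point $V^*$ of a contraction by repeated evaluation. If the evaluations can be attacked, the relevant measure of complexity is the *hitting time*: the number of rounds after which the estimate is within $\epsilon$ of $V^*$ with probability at least $1-a$.

Yekkehkhany, Feng, Ying and Lavaei [1] bounded this time for an adversary who occasionally turns the whole operator into a bounded expansion. They left open the effect of an adversary on computations performed at the network edge, and the rate at which the environment may change while its fixed point remains reachable. This paper addresses both questions with upper and lower bounds, summarized in Table 1.

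**Table 1: Comparison of the theorems in Sections 2 and 3**

| Theorem | Assumptions | Conclusion |
|---|---|---|
| 1 | Assumptions 1–3 | Upper bound on the hitting time and tracking error |
| 2 | Assumptions 1–2, $b\ge30$ | Matching lower bound for robust MDPs |
| 3 | Assumptions 1–2, polynomially large $b$ | Matching lower bound for ordinary MDPs |
| 4 | Assumptions 1–2, long horizon, $b\to\infty$ | Exact leading constant |
| 5 | Assumptions 1–3, $b\ge30$ | Largest trackable drift |

### 1.1 Motivating Applications

A Markov decision process (MDP) with discount factor $q\in(0,1)$ has the Bellman operator

$$(\mathcal Tx)(s)=\max_{\alpha}\Big\{\mathrm{rew}(s,\alpha)+q\sum_{s'}P(s'|s,\alpha)\,x(s')\Big\}.$$

In a robust MDP [2], an opponent also selects the transition law from a set attached to $(s,\alpha)$. We scale the problem so that $\|V^*\|_\infty\le1$ and define

$$N=\frac{\ln(1/\epsilon)}{1-q},\qquad D=\ln\frac1{2\sqrt{p(1-p)}}.$$

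Without attacks, $\lceil N\rceil$ sweeps of value iteration give precision $\epsilon$.

Suppose that the backups of the $n$ states are computed by separate servers. With independent attacks, a sweep is entirely correct with probability $p^n$. A theorem that needs the whole operator to contract with constant probability then says nothing. Errors also do not average out, because the maximization seeks out inflated values.

The standard remedy is to repeat each sweep until the medians are correct at all states. This takes $O(N(1+\ln(nN/a)/D))$ rounds, and we know of no better guarantee for general MDPs in this model. Its slowdown grows with the number of states, the horizon, the precision and the confidence.

We show that none of these four dependences is necessary. The relevant quantity is

$$b=\sup_s\sum_{s'}\sup_\alpha P(s'|s,\alpha).$$

This is the Shtarkov sum [3] of the transition laws available at a state. It is at most the number of actions, however dense the transitions are. It equals 1 for policy evaluation, and it can be bounded even with a continuum of actions.

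### 1.2 Related Work

#### 1.2.1 Adversarial Attacks on Dynamic Programming

The analysis in [1] concerns unmodified value iteration, with attacks that expand distances by at most $Q$, under the condition $pq^2+(1-p)Q^2<1$. Modified policy iteration is studied in [4]. We allow unbounded attacks on individual states and optimize over algorithms. Maity and Mitra [5] study Byzantine agents in federated Q-learning. Their model includes sampling noise, and their guarantee uses a number of agents at least logarithmic in the size of the state space.

#### 1.2.2 Fault-Tolerant Iterative Methods

We follow the selective reliability principle of Bridges et al. [6]: expensive evaluations are unreliable, while simple bookkeeping is reliable. Stoyanov and Webster [7] reject suspiciously large steps of a fixed-point iteration, and Vogl et al. [8] give a rejection rule for the asynchronous Jacobi method. Caminiti et al. [9] treat dynamic programming with a limited total number of memory faults. Clipping and trust regions are standard tools; see [10] for a recent use of clipping in stochastic fixed-point problems.

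#### 1.2.3 Reliable Computation and Interactive Coding

Logarithmic redundancy goes back to von Neumann [11]. Feige et al. [12] showed that it is avoidable for some problems and necessary for others. The closest precedent for our upper bound is the theorem of Rajagopalan and Schulman [13], which simulates discrete protocols over noisy links with a slowdown logarithmic in the degree of the network. Braverman et al. [14] proved that a nearly logarithmic slowdown can be necessary.

Our radii play the role of rewinding in [13]. For an MDP with dense transitions, however, the degree is $n$, so a bound in terms of the degree does not remove the factor $\ln n$.

#### 1.2.4 Oracle Lower Bounds

The lower bounds for value iteration in [15, 16] concern attack-free algorithms that satisfy a span condition. Ours allow arbitrary queries. They use the idea, familiar from parallel convex optimization [17], of hiding each part of an instance until the previous part has been learned.

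### 1.3 Contributions

Write

$$\Gamma=1+\frac{\ln(4b)}{D}.$$

Our main result is that, in the ranges stated in Theorems 2 and 3, the optimal hitting time in the supremum norm is

$$\Theta\Big(N\,\Gamma+\frac{\ln(n/a)}{D}\Big),$$

with absolute constants. The upper bound holds for every $b\ge1$. Hence, for a fixed number of actions, 49% of all backups may be corrupted at the price of a constant factor and an additive logarithm.

Section 2 presents the model and the upper bound. Section 3 proves the lower bounds, the exact constant and the drift threshold. Section 4 concludes.

## 2 The Hitting Time Analysis for Statewise Attacks

Operations and inequalities on functions are pointwise. We write $\mathrm{clip}(y;l,u)=\min\{\max\{y,l\},u\}$. The letters $c$ and $C$ denote positive absolute constants. Arithmetic is exact.

### 2.1 Contraction Mapping with Statewise Attacks

Let $\mathcal S$ be finite or countable. For each state $s$, let $\mathcal P(s)$ be a nonempty set of probability distributions on $\mathcal S$, and define

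$$(\mathcal Mu)(s)=\sup_{\mu\in\mathcal P(s)}\sum_{s'}\mu(s')u(s').$$

**Assumption 1.** For every $s$, we have $\sum_{s'}\sup_{\mu\in\mathcal P(s)}\mu(s')\le b$. The operator $\mathcal T$ acts on bounded functions and satisfies

$$|\mathcal Tx-\mathcal Tx'|\le q\,\mathcal M|x-x'|. \tag{1}$$

Its fixed point satisfies $\|V^*\|_\infty\le1$.

Ordinary and robust MDPs satisfy (1), with $\mathcal P(s)$ the set of transition laws that can occur at $s$.

In each round, the algorithm broadcasts one bounded function $x$. It requests either the *value backup* $\mathcal Tx$ or the *reward-free backup* $q\mathcal Mx$, and receives one report per state. For ordinary MDPs, value backups alone suffice (Remark 1).

**Assumption 2.** There is a filtration $(\mathcal F_t)$ such that the query of round $t$ is $\mathcal F_{t-1}$-measurable, and the attacks and reports of round $t$ are $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, each state is attacked with probability at most $1-p$, where $p\in(1/2,1)$. An attacked state reports an arbitrary real number. The other states report correctly.

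The algorithm is not told which reports were attacked. The adversary may know the instance and the entire past, and attacks on different states may be arbitrarily correlated.

**Definition 1.** For an algorithm with estimates $\widehat V_t$, the hitting time is

$$T(\epsilon,a)=\min\big\{T:\ \mathbb P\{|\widehat V_t(s)-V^*(s)|\le\epsilon\}\ge1-a\ \text{ for all }s\text{ and all }t\ge T\big\}.$$

The uniform hitting time $T_\infty(\epsilon,a)$ is defined in the same way with the event $\|\widehat V_t-V^*\|_\infty\le\epsilon$. We write $T^*$ and $T^*_\infty$ for the best values that a randomized algorithm can guarantee over all instances with at most $n$ states and all adversaries satisfying Assumptions 1 and 2.

We prove the upper bound in a more general setting, with drift and additive noise as in [1].

**Assumption 3.** Round $t$ uses an operator $\mathcal T_t$ from a deterministic sequence satisfying (1) with common $q$ and $\mathcal M$. The fixed points satisfy $\|V^*_0\|_\infty\le1$ and $\|V^*_t-V^*_{t-1}\|_\infty\le\epsilon_f$. Unattacked value reports may have an additive error of at most $\epsilon_w$.

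The static model is the case $\mathcal T_t=\mathcal T$ and $\epsilon_f=\epsilon_w=0$.

### 2.2 Value Iteration with Local Trust Radii

It is natural to clip updates at a level that decreases geometrically. Under that rule, a state that suffers a long run of attacks can never catch up, and in a large system some state will suffer such a run. We therefore give each state its own radius. The radius grows when the state moves far, and it is passed on to the states that depend on it. The radii are themselves computed under attack.

Set $K=2^{30}$, $G=2^{21}$, $\gamma=4/K$, and

$$\rho=\frac{1-q}4,\qquad m=\Big\lceil\frac{4\ln K}{\rho}\Big\rceil,\qquad k=\Big\lceil\frac{2(4K+1)\ln(4b)}{D}\Big\rceil,$$

$$\lambda=\frac{Dk}{(4K+1)\rho},\qquad \omega=\epsilon_w+3k\epsilon_f,\qquad r_{\min}=Km\omega.$$

A *block* repeats one query for $k$ rounds and returns a median $y(s)$ of the reports at each state. The block is *good at $s$* if fewer than $k/2$ of these reports are attacked. In that case $y(s)$ lies between two unattacked reports. By the Chernoff bound,

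$$\mathbb P\{\text{the block is not good at }s\mid\text{the past}\}\le e^{-Dk}. \tag{2}$$

**Algorithm 1.** Start from $x\equiv0$ and $r\equiv\max\{2^{14},8r_{\min}\}$. Repeat the following epoch of $3m$ blocks.

1. *Value phase.* Put $x_0=x$. For $i=0,\dots,m-1$, obtain $y$ from a block of value backups at $x_i$. At each state, let $x_{i+1}$ be the point nearest to $y$ in
$$[x_i-4\rho r,\ x_i+4\rho r]\cap[x_0-r,\ x_0+r].$$
2. *Radius phase.* Put $g_0=f=\max\{r,\ K|x_m-x_0|\}$. For $i=0,\dots,2m-1$, obtain $y$ from a block of reward-free backups at $g_i^4$, and put
$$g_{i+1}=\max\big\{f,\ \mathrm{clip}(y_+^{1/4};\,e^{-\rho}g_i,\,e^{\rho}g_i)\big\}.$$
3. Replace $(x,r)$ by $x'=x_m$ and $r'=\max\{g_{2m}/G,\ r_{\min}\}$.

The estimate $\widehat V_t$ is the value of $x$ after the last completed epoch. The algorithm does not use $\epsilon$, $a$ or $n$, and each state processes only its own reports.

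**Theorem 1 (Fixed-Point Theorem under Statewise Attacks).** *Under Assumptions 1–3, Algorithm 1 satisfies, for all $s$ and $t$,*

$$\big(\mathbb E|\widehat V_t(s)-V_t^*(s)|^\lambda\big)^{1/\lambda}\le 2^{\,1-t/(3mk)}+C\,\frac{\epsilon_w+\Gamma\epsilon_f}{1-q}. \tag{3}$$

*In the static model, for $\epsilon\le1/2$ and $a\in(0,1)$,*

$$T(\epsilon,a)\le C\Big(N\Gamma+\frac{\ln(1/a)}D\Big),\qquad T_\infty(\epsilon,a)\le C\Big(N\Gamma+\frac{\ln(n/a)}D\Big). \tag{4}$$

### 2.3 Moment Analysis of the Algorithm

For a random function $u$ on $\mathcal S$, define

$$\|u\|=\sup_s\big(\mathbb E|u(s)|^\lambda\big)^{1/\lambda}.$$

The supremum is outside the expectation, so the analysis never needs all states to be accurate at once. Every function to which we apply this norm is bounded by a deterministic constant.

For $u\ge0$ and $j\in\{1,2,4\}$, put

$$A_ju=(q\mathcal Mu^j)^{1/j},\qquad \bar Au=e^{-\rho}(\mathcal Mu^4)^{1/4}.$$

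These maps are monotone and positively homogeneous, and $A_1$ is subadditive. Since $q^{1/4}\le1-\rho$, the power mean and Cauchy–Schwarz inequalities give

$$A_1u\le A_2u\le(1-\rho)A_4u,\qquad A_4u\le\bar Au, \tag{5}$$

$$A_1(uv)\le A_2u\cdot A_2v,\qquad A_2(uv)\le A_4u\cdot A_4v. \tag{6}$$

Let $\beta=e^{-\rho\lambda/2}$. The parameters ensure that $\beta\le1/(4b)$ and $\lambda\ge4$. By Jensen's inequality,

$$(\mathcal Mu^4)^{\lambda/4}(s)\le\sum_{s'}\sup_{\mu\in\mathcal P(s)}\mu(s')\,u(s')^\lambda .$$

Therefore

$$\|\bar Au\|^\lambda\le b\beta^2\|u\|^\lambda. \tag{7}$$

**Lemma 1.**

*(a) If $u,o\ge0$ and $u\le\max\{o,\bar Au\}$, then $\|u\|\le2\|o\|$.*

*(b) Consider consecutive blocks $0,\dots,l-1$. Let $u_i\ge0$ be determined before block $i$, and let $o_i\ge0$ be any random functions. Suppose that $u_{i+1}\le e^{4K\rho}u_i$ everywhere, and that*

$$u_{i+1}\le\max\{e^{-\rho}u_i,\ \bar Au_i,\ o_i\}$$

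*wherever block $i$ is good. Then*

$$\|u_l\|\le2\max\big\{e^{-\rho l/2}\|u_0\|,\ \max_i\|o_i\|\big\}.$$

*The same holds with all expectations conditioned on the past before block 0.*

*Proof.* For (a), inequality (7) gives $\|u\|^\lambda\le\|o\|^\lambda+\|u\|^\lambda/16$.

For (b), inequalities (2) and (7) give

$$\|u_{i+1}\|^\lambda\le\big(\beta^2+b\beta^2+e^{-Dk+4K\rho\lambda}\big)\|u_i\|^\lambda+\|o_i\|^\lambda .$$

The coefficient equals $(b+2)\beta^2$, which is at most $\beta$. Hence $\|u_l\|^\lambda\le\beta^l\|u_0\|^\lambda+\frac43\max_i\|o_i\|^\lambda$, and the claim follows. The conditional version has the same proof. ∎

Let $e$ and $e'$ be the absolute errors of $x$ and $x'$ relative to the fixed points at the start and end of an epoch, respectively. We track two potentials. The first, $r$, penalizes a large radius. The second, $e^2/r$, penalizes a radius that is too small for the actual error.

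**Lemma 2.** *Suppose that $R\ge8r_{\min}$, $\|r\|\le R$ and $\|e^2/r\|\le\gamma R$. Then $\|r'\|\le R/2$ and $\|e'^2/r'\|\le\gamma R/2$.*

*Proof.* The Cauchy–Schwarz inequality gives $\|e\|\le\sqrt\gamma R$. Since $r\ge r_{\min}$, the choice of parameters gives

$$m\omega\le r/K,\qquad \omega\le\rho r/K,\qquad e^{-\rho m/2}\le K^{-2}. \tag{8}$$

**Step 1: two envelopes.** Define $U$ and $\tilde r$ by

$$U=\mathrm{clip}\big(A_1U;\ (e-r)_+,\ e+r\big),\qquad \tilde r=\mathrm{clip}(A_2\tilde r;\ r,\ Kr).$$

These are fixed-point equations of $q$-contractions in the unknowns $U$ and $\tilde r^2$. Both functions therefore exist and are determined at the start of the epoch. Lemma 1(a) gives

$$\|U\|\le2\sqrt\gamma R,\qquad\|\tilde r\|\le2R. \tag{9}$$

Let $\mathcal B=\{s:U(s)>A_1U(s)\}$. On $\mathcal B$, the lower clipping limit is active and positive, so $U=e-r$.

**Step 2: the value phase.** Let $e_i$ be the absolute error of $x_i$ relative to the fixed point at the start of block $i$, and let $z_i=(e_i-U)_+$. Regardless of the attacks, $e_i\le e+r+m\omega$. Thus

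$$z_i\le3r,\qquad z_{i+1}\le z_i+5\rho r. \tag{10}$$

Suppose that block $i$ is good at a state, and let $v$ be the fixed-point value there at the start of the block. By (1),

$$|y-v|\le A_1e_i+\epsilon_w+2k\epsilon_f .$$

The projection of $y$ onto an interval $I$ is within $\max\{|y-v|,\mathrm{dist}(v,I)\}$ of $v$. Also, the distance to the intersection of two intersecting intervals is the larger of the two distances. Adding the drift during the block gives

$$e_{i+1}\le\max\{A_1e_i+\omega,\ \ e_i-4\rho r+\omega,\ \ (e-r)_++m\omega\}.$$

We claim that

$$z_{i+1}\le\max\{A_1z_i+\rho r/K,\ \ e^{-\rho}z_i,\ \ r/K\}. \tag{11}$$

If $A_1U\le U$ at the state, this follows from (8), from $A_1e_i\le U+A_1z_i$, and from $z_i-3\rho r\le(1-\rho)z_i$. Otherwise $U=e+r$, and $z_{i+1}\le m\omega\le r/K$.

Now put $u_i=\max\{1,\ Kz_i/(3\tilde r)\}$. By (10), we have $u_i\le K$ and $u_{i+1}\le e^{2K\rho}u_i$.

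Where $\tilde r=Kr$, we have $u_{i+1}=1$. Elsewhere $A_2\tilde r\le\tilde r$, so (6) gives $A_1z_i\le(3/K)\,\tilde r\,A_2u_i$. By (5),

$$A_2u_i+\rho/3\le(1-\rho)A_4u_i+\rho\le\max\{A_4u_i,1\}.$$

Hence (11) yields $u_{i+1}\le\max\{e^{-\rho}u_i,A_4u_i,1\}$ wherever the block is good.

Since $(A_4u)^2=A_2(u^2)\le\bar A(u^2)$, Lemma 1(b) applies to $u_i^2$, conditionally on the start of the epoch. With $\xi=u_m$, it bounds the conditional norm of $\xi^2$ by 2. Consequently,

$$\|\xi v\|\le\|\xi^2v\|\le2\|v\|\quad\text{for every }v\text{ determined at the start of the epoch.} \tag{12}$$

For every time $t$ of the epoch, including its endpoints, the drift bound and (8) give

$$|x_m-V_t^*|\le e_m+m\omega\le U+4\xi\tilde r/K. \tag{13}$$

Taking $t$ to be the start of the epoch shows that $|x_m-x_0|$ differs from $e$ by at most $U+4\xi\tilde r/K$. Together with (9) and (12), this gives

$$\|f\|\le(17+3K\sqrt\gamma)R,\qquad\text{and}\qquad Kr\le f+4\xi\tilde r\ \text{ on }\mathcal B. \tag{14}$$

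**Step 3: the radius phase.** We always have $g_i\ge f\ge r$ and $e^{-\rho}\le g_{i+1}/g_i\le e^\rho$. Wherever block $i$ is good,

$$\min\{e^\rho g_i,\ A_4g_i\}\le g_{i+1}\le\max\{f,\ e^{-\rho}g_i,\ \bar Ag_i\}. \tag{15}$$

We apply Lemma 1(b) three times.

*First, apply it to $g_i$.* This gives

$$\|g_{2m}\|\le2\|f\|. \tag{16}$$

*Second, apply it to $h_i=\tilde r/g_i\le K$.* Where $\tilde r=r$, we have $h_{i+1}\le1$. Elsewhere, $\tilde r\le A_2\tilde r\le A_4g_i\cdot A_4h_i$. So (15) gives $h_{i+1}\le\max\{e^{-\rho}h_i,A_4h_i,1\}$ in a good block. Conditioning on the end of the value phase, we obtain

$$\|h_iv\|\le2\|v\|\quad\text{for }i\ge m\text{ and every }v\text{ determined by the end of the value phase.} \tag{17}$$

*Third, apply it to $\Psi_i=U^2/g_i$ for $m\le i\le2m$.* Initially $\Psi_m\le2e^2/r+2r$, so $\|\Psi_m\|\le4R$.

Outside $\mathcal B$, inequalities (5) and (6) give

$$U^2\le(A_1U)^2\le A_1\Psi_i\cdot A_1g_i\le A_4\Psi_i\cdot A_4g_i .$$

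Thus $\Psi_{i+1}\le\max\{e^{-\rho}\Psi_i,A_4\Psi_i\}$ in a good block.

On $\mathcal B$, we have $U\le e$, so (14) gives

$$\Psi_{i+1}\le\frac{e^2}{Kr}\cdot\frac{Kr}{g_{i+1}}\le o_i:=\frac{e^2}{Kr}\,(1+4\xi h_{i+1}).$$

By (17) and then (12), $\|o_i\|\le17\gamma R/K$. Therefore

$$\|\Psi_{2m}\|\le2\max\{4R/K^2,\ 17\gamma R/K\}=34\gamma R/K. \tag{18}$$

**Step 4: the new potentials.** By (14) and (16),

$$\|r'\|\le\frac{34+6K\sqrt\gamma}{G}R+r_{\min}\le\Big(\frac{34}{2^{21}}+\frac3{16}+\frac18\Big)R\le\frac R2 .$$

By (13),

$$\frac{e'^2}{r'}\le G\Big(2\Psi_{2m}+\frac{32}{K^2}\,\xi^2\,\tilde r\,h_{2m}\Big).$$

Inequalities (17), (12) and (9) give $\|\xi^2\tilde rh_{2m}\|\le8R$. Using (18) and $\gamma=4/K$, we conclude that

$$\|e'^2/r'\|\le\frac GK(68+64)\gamma R=\frac{132}{512}\gamma R\le\frac{\gamma R}2.\qquad∎$$

*Proof of Theorem 1.* Let $R_j=\max\{2^{14-j},8r_{\min}\}$. The hypotheses of Lemma 2 hold initially with $R=R_0$. Since $R_{j+1}\ge R_j/2$, they hold with $R=R_j$ after $j$ epochs. The error then has norm at most $\sqrt\gamma R_j\le2^{-j}+r_{\min}$.

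An epoch lasts $3mk$ rounds, during which the fixed point moves by at most $m\omega$. Since $m\le C/(1-q)$ and $k\le C\Gamma$, this proves (3).

In the static model, Markov's inequality bounds the failure probability at any given state by $a$ once

$$t\ge3mk\Big(1+\log_2\frac1\epsilon+\frac1\lambda\log_2\frac1a\Big).$$

Because $mk/\lambda\le C/D$, the first bound in (4) follows. The second follows by replacing $a$ with $a/n$ and taking a union bound. ∎

Theorem 1 shows that the confidence is paid for once, whereas repetition pays for it in every sweep. The constants are very large and have not been optimized. Section 3.3 obtains the exact constant in a restricted range.

**Remark 1.** For a static ordinary MDP with rewards bounded in absolute value by a known $W$, reward-free backups can be simulated by value backups. For any $\Lambda>0$,

$$q\mathcal Mg^4\le\frac{\mathcal T(\Lambda g^4)+W}{\Lambda}\le q\mathcal Mg^4+\frac{2W}\Lambda .$$

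We have $q<e^{-4\rho}$, and $g\ge G^{-j}$ after $j$ epochs. For a sufficiently large known $\Lambda$, the fourth root of the middle expression therefore lies between $A_4g$ and $\bar Ag$. This is all that (15) requires.

## 3 The Hitting Time Analysis for Arbitrary Algorithms

In this section, algorithms may be randomized, may use both kinds of backup, and have unlimited memory and computing power. We assume that $q\ge1/2$, $\epsilon\le1/10$ and $a\le1/4$.

Let $P_\ell$ be the least probability of error in guessing a fair bit from $\ell$ copies, each independently flipped with probability $1-p$. The standard Bhattacharyya bounds give

$$\tfrac14e^{-2D\ell}\le P_\ell\le\tfrac12e^{-D\ell}. \tag{19}$$

For even $\ell$, the probability of a tie gives

$$P_\ell\ge\tfrac12\binom{\ell}{\ell/2}\big(p(1-p)\big)^{\ell/2}\ge\frac{e^{-D\ell}}{2(\ell+1)}. \tag{20}$$

### 3.1 Layered Instances and Robust Markov Decision Processes

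Both lower bounds use the following framework.

**The instance.** The states are $\bot$ and the pairs $(j,i)$ with $0\le j\le L$ and $1\le i\le w$. State $(j,i)$ carries a random bit $y_j(i)$. The bits are independent, and those in layer $L$ are fair.

The state $\bot$ is absorbing and pays zero. State $(0,i)$ pays $y_0(i)$ and moves to $\bot$. For $j\ge1$,

$$(\mathcal Tx)(j,i)=F_j\big(x;\,y_{j-1},\,y_j(i)\big).$$

We also specify a *default* value $F_j^0(x;y_{j-1})$. Layer $j$ is *locked* at $x$ if $F_j$ equals the default for both values of its last argument. The sets $\mathcal P(s)$ will not depend on the bits, so reward-free backups reveal nothing.

**The adversary.** Each report is attacked independently with probability $1-p$. An attacked value report at $(j,i)$ is computed with that state's own bit flipped. All other reports are left unchanged.

**The ideal run.** Fix an integer $\ell\ge0$, and put $t_j=j(\ell+1)$ and $\tau=t_L$. The ideal run uses the same randomness as the real run, except that each layer $j\ge1$ answers value queries with its default through round $t_j$. An *early unlock* occurs if, in the ideal run, some layer $j$ is not locked at a value query made in a round $t\le t_j$.

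The construction has three immediate properties.

1. If there is no early unlock, the two runs agree through round $\tau$.
2. In the ideal run, $\widehat V_\tau$ is independent of $y_L$.
3. In the ideal run, the queries through round $t_{j+1}$ depend on $y_j$ only through the defaults of layer $j+1$ and through $\ell$ noisy copies of each bit. These copies come from rounds $t_j+1,\dots,t_j+\ell$.

Let $\mathcal G_j$ be generated by these noisy copies, the algorithm's randomness, and all bits and attack indicators of the other layers. Given $\mathcal G_j$, the bits of layer $j$ are independent, and each has its usual posterior given $\ell$ noisy copies.

Suppose that, for some deterministic $\sigma>2\epsilon$,

$$\mathbb P\{\text{no early unlock, and }V^*(L,1)=\sigma y_L(1)\}\ge7/8. \tag{21}$$

By properties 1 and 2, the real estimate at $(L,1)$ is then $\epsilon$-accurate at time $\tau$ with probability at most $1/2+1/8$. For some fixed choice of the bits, the hitting time therefore exceeds $\tau$.

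**Theorem 2.** *Let $b\ge30$ and $n\ge CNb^2\ln(N\Gamma)$. Then*

$$T^*=\Theta\Big(N\Gamma+\frac{\ln(1/a)}D\Big),\qquad T^*_\infty=\Theta\Big(N\Gamma+\frac{\ln(n/a)}D\Big). \tag{22}$$

*The lower bounds hold for finite robust MDPs under independent attacks.*

*Proof.* The upper bounds are Theorem 1. For the lower bounds, we may round $b$ down to an integer.

**Parameters.** Let $L$ be the largest integer with $q^L>2\epsilon$, and let $\ell$ be the largest integer with $P_\ell\ge7/b$. Then $cN\le L\le N$. By (19), $\ell\le\ln b/D$ and $\ell+1>\ln(b/28)/(2D)$. Hence

$$cN\Gamma\le\tau\le N\Gamma.$$

Let $d$ be the least even integer with $d\ge b\ln(6\tau)$, and let $w=bd$. The instance has at most $n$ states. All bits are fair.

**The operator.** Consider the entries of $x$ in layer $j-1$, and define three averages:

- $\mathrm{mid}$ is the average of the middle $2d$ entries in sorted order;
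- $\mathrm{lo}$ is the average of the $d$ smallest entries whose bit is 1;
- $\mathrm{hi}$ is the average of the $d$ largest entries whose bit is 0.

Put

$$F_j(x;y_{j-1},1)=q\max\{\mathrm{mid},\mathrm{lo}\},\qquad F_j(x;y_{j-1},0)=q\min\{\mathrm{mid},\mathrm{hi}\},\qquad F_j^0=q\,\mathrm{mid}.$$

If layer $j-1$ has fewer than $d$ zeros or fewer than $d$ ones, put $F_j=F_j^0$. When this exception occurs in no layer, induction gives $V^*(j,i)=q^jy_j(i)$.

This operator comes from a robust MDP with zero rewards outside layer 0. Every transition is uniform on a subset of the preceding layer.

- To obtain $\mathrm{mid}$, the controller selects a set of size $w/2+d$, and the opponent selects a subset of it of size $2d$.
- To obtain $\max\{\mathrm{mid},\mathrm{lo}\}$, add an action after which the opponent selects $d$ states with bit 1.
- To obtain $\min\{\mathrm{mid},\mathrm{hi}\}$, let the controller also name $d$ states with bit 0, which the opponent may select instead.

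At every state in layers $j\ge1$, add one more action that lets the opponent select any subset of size $d$ or $2d$. This action does not change the backup, and it makes $\mathcal P(s)$ independent of the bits. The branching number is $w/d=b$.

**When a layer is locked.** For a query $x$, let $\hat y$ indicate the top half of its entries in layer $j$, with ties broken by index. Suppose that the number of ones in $y_j$ is within $d$ of $w/2$, and that $\hat y$ differs from $y_j$ in at least $5d$ places.

The number of ones in the bottom half and the number of zeros in the top half then differ by at most $d$, so each is at least $2d$. Thus the lowest $w/2-d$ entries include $d$ ones, and the highest $w/2-d$ entries include $d$ zeros. It follows that $\mathrm{lo}\le\mathrm{mid}\le\mathrm{hi}$, and layer $j+1$ is locked.

**The probability of an early unlock.** The default does not involve the bits. By property 3, all ideal queries through round $t_{j+1}$ are $\mathcal G_j$-measurable.

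Let $\pi_i$ be the smaller of the two posterior probabilities of $y_j(i)$. The variables $\pi_i$ are independent, and $\mathbb E\sum_i\pi_i=wP_\ell\ge7d$. Hoeffding's inequality gives the following bounds.

- The event $\sum_i\pi_i<6d$ has probability at most $e^{-2d/b}$.
- Given $\mathcal G_j$ with $\sum_i\pi_i\ge6d$, each query has fewer than $5d$ mismatches with probability at most $e^{-2d/b}$.
- The number of ones differs from $w/2$ by more than $d$ with probability at most $2e^{-2d/b}$.

A union bound over layers and rounds gives total probability at most $L(\tau+3)/(36\tau^2)\le1/8$. This proves (21) with $\sigma=q^L$. Therefore

$$T^*_\infty\ge T^*>L(\ell+1)\ge cN\Gamma. \tag{23}$$

**The additive terms.** Use only $\bot$ and layer 0, with $n-1$ fair bits. After $t$ rounds, the error probability at one state is at least $P_t$. The probability of success at all states is at most $(1-P_t)^{n-1}$. By (19) and $1-a\ge e^{-2a}$,

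$$T^*\ge\frac1{2D}\ln\frac1{4a},\qquad T^*_\infty\ge\frac1{2D}\ln\frac{n-1}{8a}.$$

Since $N\Gamma\ge1/D$, these bounds and (23) imply (22). ∎

**Remark 2.** At $p=1/2$, the last construction makes the reports independent of the bits. The condition $p>1/2$ is therefore necessary for the hitting time in Definition 1 to be finite.

### 3.2 A Special Case for Ordinary Markov Decision Processes

Maximization alone forces the same slowdown when there are enough actions. The default now leaks information about the bits, and the proof must limit this leak.

**Theorem 3.** *Under the hypotheses of Theorem 2, suppose also that $b\ge CN^{16}(1+1/D)^4$. Then the lower bounds in (22) hold for ordinary MDPs with at most $b+1$ actions.*

*Proof.* The additive terms were already proved using ordinary MDPs. It remains to establish (21) with $\tau\ge cN\Gamma$.

**Parameters.** Put

$$w=\lfloor b\rfloor,\qquad \theta=\frac{1-q}6,\qquad \sigma_j=\big(q(1-3\theta)\big)^j\ge q^{2j},\qquad \ell=\Big\lfloor\frac{\ln w}{16D}\Big\rfloor .$$

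Let $L$ be the largest integer with $q^{2L}>2\epsilon$. Then $cN\le L\le N$ and $\tau\ge cN\Gamma$. In layers $j<L$, each bit is zero with probability $\theta$. A bar denotes an average over a layer.

**The MDP.** State $(j+1,i)$ has two kinds of action.

- For each $i'$, one action moves to $(j,i')$ and pays $-q\sigma_jy_j(i')$.
- One further action moves uniformly into layer $j$ and pays $\sigma_{j+1}y_{j+1}(i)-q\sigma_j\bar y_j$.

The branching number is $w$, and induction gives $V^*(j,i)=\sigma_jy_j(i)$. The default of layer $j+1$ is $qH$, where

$$H=\max_{i'}\{x(j,i')-\sigma_jy_j(i')\}.$$

Suppose that $\bar y_j\ge1-2\theta$ and that layer $j+1$ is not locked. Then the uniform action with bit 1 beats the default, so

$$\bar x_j-H>\sigma_j(\bar y_j-1+3\theta)\ge\sigma_j\theta.$$

Since $x(j,i')-H\le\sigma_jy_j(i')$, more than $\theta w$ entries exceed $H$. Each of them is larger than every entry whose bit is zero.

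**Most bits remain doubtful.** Let $\Lambda_i$ be the log-likelihood ratio of the $\ell$ noisy copies of $y_j(i)$, taken in favor of its true value. Then

$$\mathbb Ee^{-\Lambda_i}=1,\qquad \mathbb Ee^{\Lambda_i}=(4e^{2D}-3)^\ell\le e^{8D\ell}\le\sqrt w .$$

Call $i$ *doubtful* if $e^{|\Lambda_i|}\le8\sqrt w/\theta$. This condition is $\mathcal G_j$-measurable. By Markov's inequality, it fails with probability at most $\theta/4$. A doubtful bit is zero with posterior probability at least

$$\theta e^{-|\Lambda_i|}\ge\pi:=\frac{\theta^2}{8\sqrt w}.$$

By Hoeffding's inequality, except with probability $2e^{-w\theta^2/8}$, we have $\bar y_j\ge1-2\theta$ and at most $\theta w/2$ indices are not doubtful.

**The default reveals at most one zero per round.** Condition on $\mathcal G_j$ and reveal $y_j$ only as needed. For each value query through round $t_{j+1}$, inspect the indices in decreasing order of $x(j,\cdot)$, stopping at the first zero if there is one. This determines $H$, so by property 3 it determines the next query. At most $\tau$ zeros are revealed in total.

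An early unlock requires more than $\theta w$ inspected indices, and hence more than $\theta w/2$ doubtful ones. Each newly inspected doubtful bit is zero with conditional probability at least $\pi$. Put $\nu=\pi\theta w/2=\theta^3\sqrt w/16$. If $\nu\ge2\tau$, the probability of such a sequence of inspections is at most

$$\mathbb P\{\mathrm{Bin}(\lceil\theta w/2\rceil,\pi)\le\tau\}\le e^{-\nu/8}.$$

Now $\theta\ge1/(6N)$ and $\tau\le Nw^{1/4}(1+1/D)$. The hypothesis on $b$ therefore gives $\nu\ge32\tau$. Since $w\theta^2\ge\nu$, the total failure probability over all layers is at most $3Le^{-4\tau}<1/8$. This proves (21) with $\sigma=\sigma_L$. ∎

### 3.3 Improved Bounds for Long Horizons

When the horizon is long compared with $\ln n$, no state is likely to fall far behind. A common clipping schedule then suffices, and it attains the exact constant.

**Theorem 4.** *Fix $p$. Consider a sequence of parameters satisfying the hypotheses of Theorem 2, with $b\to\infty$, $\epsilon\to0$ and*

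$$\ln(n/a)=o\Big(\frac{\ln b}{1-q}\Big).$$

*Then both $T^*$ and $T^*_\infty$ equal*

$$(1+o(1))\,\frac{\ln(1/\epsilon)}{1-q}\cdot\frac{\ln b}{D}.$$

*Proof.* Since $n\ge b$, the hypotheses force $q\to1$, and so $\ln(1/q)\sim1-q$. In (23), we have $L\sim N$, while (20) gives $\ell\ge(1-o(1))\ln b/D$. This proves the lower bound.

For the upper bound, fix $\delta\in(0,1)$. Put $\phi=\frac12\ln\frac p{1-p}$, so that $pe^{-\phi}+(1-p)e^{\phi}=e^{-D}$. Choose $\eta\in(0,1)$, depending only on $p$ and $\delta$, such that

$$\kappa:=e^{(1-\delta)D}\big(pe^{-\phi/(1+\eta)}+(1-p)e^\phi\big)<1 .$$

For this proof, set

$$\lambda=\frac{(1+\delta)\ln b}{\ln(1/q)},\qquad \alpha=\frac\phi\lambda,\qquad v=\frac{(1-\delta)D}\lambda .$$

Start from $x_0=0$. In round $t+1$, request $\mathcal Tx_t$ and obtain $x_{t+1}$ by clipping the report to $[x_t-\alpha e^{-vt},\,x_t+\alpha e^{-vt}]$. Stop updating at $t^*=\lceil\ln(2/\epsilon)/v\rceil$.

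Let $Z_t=\max\{1,e^{vt}|x_t-V^*|\}$. Let $E_t$ be the event that $Z_j\le1+\eta$ at all states for all $j\le t$. On $E_t$, an unattacked state satisfies

$$Z_{t+1}\le\max\{1,\ e^{v}(Z_t-\alpha),\ e^vq\mathcal MZ_t\},\qquad Z_t-\alpha\le e^{-\alpha/(1+\eta)}Z_t .$$

An attacked state satisfies $Z_{t+1}\le e^{v+\alpha}Z_t$.

Put $M_0=1$ and $M_t=\sup_s\mathbb E[Z_t(s)^\lambda\mathbf 1_{E_{t-1}}]$. The argument for (7), together with $bq^\lambda=b^{-\delta}$, gives

$$M_{t+1}\le1+(\kappa+e^Db^{-\delta})M_t .$$

For large $b$, it follows that $M_t\le2/(1-\kappa)$ for all $t$. Applying Markov's inequality at the first violation of $E_{t^*}$ gives

$$\mathbb P(E_{t^*}^c)\le\frac{2nt^*}{1-\kappa}(1+\eta)^{-\lambda}.$$

Since $n\ge Nb^2$ and $t^*=O(N\ln b)$, the hypothesis gives $\ln(nt^*/a)=o(\lambda)$. The right side is therefore eventually at most $a$.

On $E_{t^*}$, the error is at most $2e^{-vt^*}\le\epsilon$ at every state. Finally, $t^*\sim\frac{1+\delta}{1-\delta}N\ln b/D$, and $\delta$ is arbitrary. ∎

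In this range, the optimal slowdown is a ratio of two information quantities. The numerator measures how strongly decisions can concentrate on corrupted states. The denominator is the rate at which repeated reports remove doubt.

### 3.4 Time-Varying Fixed Points

**Theorem 5.** *Let Assumptions 1–3 hold with $b\ge30$ and $\epsilon_w=0$.*

*(a) If $\epsilon_f\le c(1-q)\epsilon/\Gamma$, then for every state and every $t\ge CN\Gamma$, Algorithm 1 is within $\epsilon$ of $V_t^*$ with probability at least $3/4$.*

*(b) If $\epsilon_f\ge C(1-q)\epsilon/\Gamma$, then for every algorithm and every $t\ge C\Gamma/(1-q)$, there is a finite robust MDP with drifting rewards in which the error at some state at time $t$ exceeds $\epsilon$ with probability at least $3/8$.*

*Proof.* In part (a), the right side of (3) is at most $\epsilon/2$. Markov's inequality with the exponent $\lambda\ge4$ of Section 2 gives the claim.

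For part (b), use the instance of Theorem 2 with $L=\lceil1/(1-q)\rceil$ and the same $\ell$. Then $\tau=L(\ell+1)=\Theta(\Gamma/(1-q))$.

Put $t_0=t-\tau$ and shift the schedule to $t_j=t_0+j(\ell+1)$. Choose $d$ with $t$ in place of $\tau$. In round $u$, let state $(0,i)$ pay $\epsilon_f(u-t_0)_+\,y_0(i)$. By positive homogeneity, the fixed point is $\epsilon_f(u-t_0)_+$ times the original one, so Assumption 3 holds.

Layer 0 reveals nothing through round $t_0$, and the locking condition does not involve its rewards. The proof of (21) therefore applies to all $t$ rounds, with

$$\sigma=\epsilon_f\tau q^L\ge\epsilon_f\tau/8>2\epsilon.$$

The estimate at $(L,1)$ is thus $\epsilon$-accurate with probability at most $5/8$ for some choice of the bits. ∎

## 4 Conclusion and Future Work

We determined the hitting time of fixed-point computation when every state's backup can be attacked in every round. The optimal slowdown is of order $1+\ln(4b)/D$ for $b\ge30$, and this factor is sufficient for every $b$. The size of the state space and the confidence contribute only an additive term. The same factor determines how slowly the fixed point must move in order to be tracked.

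Three questions remain open. The first is whether the factor $\ln b$ is necessary for ordinary MDPs when $b$ is small relative to the horizon, or when different servers may receive different queries. The second is whether the constant in Theorem 4 can be attained without restricting the number of states. The third is how much redundancy is needed when the stored values and radii can also be attacked.
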